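# A Random Radius Reduction Can Replace the Update at Rejected Points in SR1, PSB and Other Trust Region Secant Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The known proofs of superlinear convergence for the SR1 and PSB trust region methods require the Hessian approximation to be updated at rejected trial points. We study the methods that make no update there, and so evaluate the gradient only at accepted points. Their rate of convergence turns out to depend on how the radius is reduced.

Suppose that the iterates converge to a minimizer where the Hessian is positive definite and locally Lipschitz. If the subproblem is solved exactly and the reduction factors are drawn uniformly from any interval, however short, then with probability one only finitely many steps are rejected and the convergence is q-superlinear. The same holds for dogleg and truncated conjugate gradient steps if the interval extends to 1. These results cover the PSB update, the BFGS update, and the convex Broyden class bounded away from DFP. They cover SR1 if unsafe updates are replaced by PSB updates or are skipped only finitely often, and DFP if its matrices remain bounded.

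In contrast, for every fixed reduction factor, the PSB and SR1 methods with exact steps can converge only linearly on a strictly convex quadratic in three variables, from a positive definite initial matrix. For a range of fixed factors, truncated conjugate gradient steps produce the same failure for all of these updates, including BFGS.

## 1. Introduction

We consider trust region quasi-Newton methods for the problem

$$\text{minimize } f(x),\quad x\in R^n,$$

where $f$ is continuously differentiable. Such a method needs only a function value to reject a trial point. The convergence theory, however, asks for more. Powell [1975] proves q-superlinear convergence of a PSB method that evaluates the gradient and updates the matrix at every trial point. Byrd, Khalfan, and Schnabel [1996] prove $(n+1)$-step q-superlinear convergence of an SR1 method that does the same, assuming that the matrices are bounded and that no update is skipped.

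Khalfan, Byrd, and Schnabel [1998] remove the extra gradients from the PSB method by making a scalar update, which interpolates the rejected function value. They leave open how to do this for the scale-invariant updates, among them SR1. They also suggest that some update at rejected points is essential, since otherwise an error in the model may cause rejections forever without being corrected. Nocedal and Wright [2006, Section 6.2] give the same reason for updating SR1 matrices along failed steps.

Other work avoids the question. Nocedal and Yuan [1998] and Gertz [2004] add a line search along the trial step, and Jin, Jiang, and Mokhtari [2024] obtain global rates for BFGS with a line search. The method of Jiang, Jin, and Mokhtari [2023] learns from gradients at rejected points. The study of radius rules by Rieussec and Bastin [2026] derives superlinear convergence from an assumed accuracy condition on the model Hessian.

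In this paper we analyze pure trust region methods that do nothing at a rejected point except reduce the radius. We show that the feared failure does occur when the reduction factor is fixed. We also show that, with exact steps, an arbitrarily small random perturbation of that factor removes it. No evaluation is added and no update formula is changed, so the scale invariance of the update is not affected.

Throughout, $\|\cdot\|$ is the $l_2$ norm and $g_k=\nabla f(x_k)$. For a step $s$ from $x_k$ we write

$$\text{pred}_k(s)=-g_k^Ts-\tfrac12s^TB_ks,\qquad \text{ared}_k(s)=f(x_k)-f(x_k+s).$$

The subproblem solver returns a step $s_k(\Delta)$ for each radius $\Delta>0$. We let $\rho_k(\Delta)$ be the ratio of $\text{ared}_k$ to $\text{pred}_k$ at that step.

**Algorithm 1.1: Trust Region Method Without Updates at Rejected Points.**

**Step 0** Select $0<\eta_0<\eta_1<1<\eta_2$ and $0<\eta_3\le\eta_4\le1$, with $\eta_3<1$. Choose $x_1$, a positive definite $B_1$ and $\Delta_1>0$. Let $\gamma_1,\gamma_2,\dots$ be independent and uniformly distributed on $[\eta_3,\eta_4]$. Set $k=1$.

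**Step 1** If $g_k=0$, stop. Otherwise compute $s_k=s_k(\Delta_k)$ and $\rho_k=\rho_k(\Delta_k)$.

**Step 2** If $\rho_k<\eta_0$, the step is *rejected*. Set $x_{k+1}=x_k$, $B_{k+1}=B_k$ and $\Delta_{k+1}=\gamma_k\Delta_k$, and go to Step 5.

**Step 3** Otherwise the step is *accepted*. Set $x_{k+1}=x_k+s_k$ and $y_k=g_{k+1}-g_k$, and compute $B_{k+1}$ from $B_k$, $s_k$ and $y_k$.

**Step 4** If $\rho_k\ge\eta_1$, the step is *good*. Set $\Delta_{k+1}=\eta_2\Delta_k$ if $\|s_k\|=\Delta_k$, and $\Delta_{k+1}=\Delta_k$ if not. If $\eta_0\le\rho_k<\eta_1$, the step is *marginal*. Choose $\Delta_{k+1}\in[\eta_3\Delta_k,\Delta_k]$.

**Step 5** Set $k=k+1$ and go to Step 1.

All choices are made by fixed measurable rules. When $\eta_3=\eta_4$, this is the usual method with a fixed reduction factor.

To describe the updates we drop the index $k$ and put $r=y-Bs$. If $r=0$, the matrix is unchanged. The PSB and SR1 updates are

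$$B_+=B+\frac{rs^T+sr^T}{s^Ts}-\frac{(r^Ts)ss^T}{(s^Ts)^2}\qquad\text{and}\qquad B_+=B+\frac{rr^T}{r^Ts}.$$

The SR1 update is made only when

$$|r^Ts|\ge\tau\|r\|\|s\|,\tag{1.1}$$

where $\tau\in(0,1)$ is fixed. The convex Broyden class consists of the matrices $(1-\phi)B^{BFGS}+\phi B^{DFP}$ with $0\le\phi\le1$, where

$$B^{BFGS}=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts},\qquad B^{DFP}=\Big(I-\frac{ys^T}{y^Ts}\Big)B\Big(I-\frac{sy^T}{y^Ts}\Big)+\frac{yy^T}{y^Ts}.$$

These updates are skipped if $y^Ts\le0$. Step 3 uses one of the following.

- (U1) PSB.
- (U2) SR1, replaced by PSB when (1.1) fails.
- (U3) SR1, skipped when (1.1) fails.
- (U4) The convex Broyden class with $\phi_k\le\bar\phi<1$, for example BFGS.
- (U5) DFP.

The path $s_k(\cdot)$ must depend only on $g_k$ and $B_k$, and must satisfy three conditions.

- (S1) $\text{pred}_k(s_k(\Delta))$ is nondecreasing in $\Delta$ and is at least $\frac12\|g_k\|\min\{\Delta,\|g_k\|/\|B_k\|\}$.
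- (S2) $\|s_k(\Delta)\|=\min\{\Delta,\ell_k\}$ for some $\ell_k\in(0,\infty]$. If $\Delta>\ell_k$, then $\|g_k+B_ks_k(\Delta)\|\le\vartheta(\|g_k\|)\|g_k\|$, where $\vartheta$ is a fixed function with $\vartheta(t)\to0$ as $t\to0$.
- (S3) If $\Delta\le\Delta'$, then $s_k(\Delta)^T(s_k(\Delta')-s_k(\Delta))\ge0$.

The standard solvers have these properties. For the dogleg path (when $B_k$ is positive definite) and the truncated conjugate gradient path, (S1) and (S2) are classical. Condition (S3) holds because any two legs of the path have a nonnegative inner product (Steihaug [1983], Nocedal and Wright [2006]).

An *exact step* maximizes $\text{pred}_k$ on the ball $\|s\|\le\Delta$. By Moré and Sorensen [1983], a point of this ball is an exact step if and only if, for some $\lambda$,

$$(B_k+\lambda I)s=-g_k,\qquad \lambda\ge b_k:=\max\{0,-\lambda_{\min}(B_k)\},\qquad\lambda(\Delta-\|s\|)=0.\tag{1.2}$$

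The exact path follows $-(B_k+\lambda I)^{-1}g_k$ as $\lambda$ decreases to $b_k$. If this has a finite limit, the path stops there when $b_k=0$, and continues along one fixed eigenvector for $-b_k$ when $b_k>0$. In a suitable eigenbasis, each coordinate has constant sign and nondecreasing modulus, which gives (S3).

Section 2 treats the accepted steps, and Section 3 proves the convergence theorem. Section 4 gives the examples of linear convergence, and Section 5 discusses the scope of the results.

## 2. Behavior at Accepted Points

Nothing in this section depends on how the factors $\gamma_k\in[\eta_3,\eta_4]$ are chosen. We fix a point $x_*$ and write $e_k=x_k-x_*$.

**Assumptions**

(A1) $\nabla f(x_*)=0$, the Hessian of $f$ exists and is Lipschitz continuous near $x_*$, and $H=\nabla^2f(x_*)$ is positive definite.

(A2) The run does not stop, and $x_k\to x_*$.

(A3) In case (U3), test (1.1) fails only finitely often. In case (U5), $\{B_k\}$ is bounded.

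We assume (A1) throughout Sections 2 and 3, and call a run *regular* if it satisfies (A2) and (A3). Note that (A3) is void for (U1), (U2) and (U4).

Choose positive $r_0,\mu,L$ such that $\nabla^2f$ is Lipschitz and has its eigenvalues in $[\mu,L]$ on the ball of radius $3r_0$ about $x_*$. When studying a single regular run, we discard finitely many iterations so that $\|e_k\|\le r_0$ for all $k$. Since $f(x_k)$ is nonincreasing,

$$\mu\|e_k\|\le\|g_k\|\le L\|e_k\|,\qquad\|e_j\|\le\sqrt{L/\mu}\,\|e_k\|\quad(j\ge k).\tag{2.1}$$

Suppose that $\|B_k\|\le K$ and that a step $s=s_k(\Delta)$ with $\|s\|\le2r_0$ decreases $f$. Then $g_k^Ts+\frac\mu2\|s\|^2<0$, and (S1) gives

$$\|s\|\le\frac2\mu\|g_k\|,\qquad\text{pred}_k(s)\ge\alpha_K\|s\|^2,\qquad\alpha_K=\frac\mu4\min\Big\{1,\frac{\mu}{2K}\Big\}.\tag{2.2}$$

We write $\mathcal A$ for the set of accepted iterations, and $\delta_k=\|y_k-B_ks_k\|/\|s_k\|$ for $k\in\mathcal A$. The letters $c$ and $C$ denote positive constants that do not depend on $k$.

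Our first lemma gives a measure of error that is reduced by both the SR1 and the PSB update. It takes the place of the usual assumption that the SR1 matrices are bounded. For a symmetric matrix $E$ with singular values $\sigma_1(E)\ge\dots\ge\sigma_n(E)$, let

$$\Phi(E)=\sum_{i=1}^n\Lambda^i\sigma_i(E),\qquad\Lambda=8/\tau^2.$$

This function is Lipschitz continuous, and $\Phi(E)\ge\|E\|$.

**Lemma 2.1** Let $E$ be symmetric, $\|s\|=1$ and $\delta=\|Es\|>0$.

(a) If $|s^TEs|\ge\tau\delta$ and $E_+=E-Ess^TE/s^TEs$, then $\Phi(E_+)\le\Phi(E)-\delta$.

(b) If $E_+=(I-ss^T)E(I-ss^T)$, then $\Phi(E_+)\le\Phi(E)-\delta^2/(2\|E\|)$.

**Proof.** Write $\sigma_i=\sigma_i(E)$, $\sigma_i^+=\sigma_i(E_+)$ and $\sigma_{n+1}=0$.

(a) Let $j$ be the largest index with $\sigma_j>\tau\delta/2$. It exists because $\sigma_1\ge\delta$. For $i\ge j$, write $E=F+G$, where $F$ is symmetric of rank at most $i$ and $\|G\|=\sigma_{i+1}\le\tau\delta/2$. Then $|s^TFs|\ge\tau\delta/2$ and $\|Fs\|\le3\delta/2$. The matrix $F_+=F-Fss^TF/s^TFs$ annihilates both $s$ and the null space of $F$, so its rank is at most $i-1$.

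Let $P_E=I-ss^TE/s^TEs$ and $P_F=I-ss^TF/s^TFs$. Then $\|P_E\|\le2/\tau$ and $\|P_F\|\le4/\tau$. Since $E_+=P_E^TE$, $F_+=FP_F$ and $E_+s=F_+s=0$, we have

$$P_E^TGP_F=E_+P_F-P_E^TF_+=E_+-F_+.$$

Hence $\sigma_i^+\le\Lambda\sigma_{i+1}$ for $i\ge j$. For $i<j$ we use $\sigma_i^+\le\sigma_i+\|E_+-E\|\le\sigma_i+\delta/\tau$. Adding these bounds gives

$$\Phi(E_+)\le\Phi(E)-\Lambda^j\sigma_j+\frac{\Lambda^j}{\Lambda-1}\frac\delta\tau\le\Phi(E)-\Lambda^j\tau\delta\Big(\frac12-\frac17\Big)\le\Phi(E)-\delta.$$

(b) Here $\sigma_i^+\le\sigma_i$ for all $i$, and $\|E_+\|_F^2\le\|E(I-ss^T)\|_F^2=\|E\|_F^2-\delta^2$. Therefore

$$\delta^2\le2\|E\|\sum_i(\sigma_i-\sigma_i^+)\le2\|E\|\,(\Phi(E)-\Phi(E_+)).\qquad\square$$

The next lemma adapts a summation argument of Powell [1975]. Put

$$M_k=L+\max_{j\le k}\|B_j\|,\qquad\Sigma_k=\sum_{j\in\mathcal A,\ j<k}\|e_j\|.$$

**Lemma 2.2** In a regular run, $\Delta_k\ge c\|e_k\|/M_k$. If in addition $M_k\le C(1+\Sigma_k)$ for all $k$, then $\{\Sigma_k\}$ and $\{B_k\}$ are bounded.

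**Proof.** Suppose that $\Delta\le(1-\eta_1)\mu\|e_k\|/M_k$. At the step $s_k(\Delta)$ we have $\text{pred}_k\ge\frac12\|g_k\|\Delta$ and $|\text{pred}_k-\text{ared}_k|\le\frac12M_k\Delta^2$, so $\rho_k(\Delta)\ge\eta_1$. Thus a radius is reduced only if it exceeds this threshold, and then by a factor no smaller than $\eta_3$. The first claim follows from (2.1) and the monotonicity of $M_k$.

For $k\in\mathcal A$, (S1) now gives $f(x_k)-f(x_{k+1})\ge c\|e_k\|^2/M_k$. Since $f(x_k)-f(x_*)\le\frac L2\|e_k\|^2$, it follows that

$$\sqrt{f(x_k)-f(x_*)}-\sqrt{f(x_{k+1})-f(x_*)}\ge c\|e_k\|/M_k.$$

Hence $\sum_{k\in\mathcal A}\|e_k\|/M_k<\infty$. Under the additional hypothesis, for every $m$,

$$\ln(1+\Sigma_m)\le\sum_{k\in\mathcal A}\frac{\|e_k\|}{1+\Sigma_k}\le C\sum_{k\in\mathcal A}\frac{\|e_k\|}{M_k}<\infty.\qquad\square$$

We can now show that the model becomes accurate along the accepted steps. For the convex Broyden class we use the function $\psi$ of Byrd and Nocedal [1989], and treat the trace as in Byrd, Nocedal, and Yuan [1987].

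**Lemma 2.3** In a regular run, $\{B_k\}$ is bounded, $B_{k+1}-B_k\to0$, and

$$\delta_k\to0,\qquad\rho_k\to1\qquad(k\in\mathcal A).\tag{2.3}$$

In particular, only finitely many steps are marginal.

**Proof.** For $k\in\mathcal A$ let $\bar H_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$. Then $y_k=\bar H_ks_k$ and $\|\bar H_k-H\|\le C\|e_k\|$.

In cases (U1)–(U3), apply Lemma 2.1 to $E=B_k-\bar H_k$ and $s=s_k/\|s_k\|$, for which $E_+=B_{k+1}-\bar H_k$. Since $\Phi$ is Lipschitz,

$$\Phi(B_{k+1}-H)\le\Phi(B_k-H)-d_k+C\|e_k\|.\tag{2.4}$$

Here $d_k$ is $\delta_k$ for an SR1 update, $\delta_k^2/(2M_k)$ for a PSB update, and $0$ for a skipped update. Summation gives $M_k\le C(1+\Sigma_k)$. By Lemma 2.2, $\{B_k\}$ and $\{\Sigma_k\}$ are bounded, so $\sum d_k<\infty$. With (A3) this gives $\delta_k\to0$. Also $\|B_{k+1}-B_k\|\le3\delta_k/\tau$.

The updates (U4) and (U5) are invariant under linear changes of variables, so we may estimate them in coordinates where $H=I$. Normalize so that $\|s\|=1$. Then $\|y-s\|\le C\|e_k\|$ and $y^Ts\ge\mu/L$.

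For (U4), put $q=s^TBs$ and $T=\|Bs\|^2/q$, so that $q\le\|Bs\|\le T$. The BFGS update changes the trace by $1-T+O(\|e_k\|)$, and the DFP update changes it by $1-q+O((1+T)\|e_k\|)$. Since $B^{DFP}-B^{BFGS}$ is positive semidefinite, $\det B_+\ge\det B^{BFGS}=(y^Ts/q)\det B$. Let

$$\psi(B)=\operatorname{tr}B-\ln\det B\ge\tfrac12\|B\|,\qquad d=(T-q)+(q-1-\ln q)\ge0.$$

Then

$$\psi(B_+)\le\psi(B)-(1-\phi)d+C(1+\phi T)\|e_k\|.$$

Now $d\ge T-1-\ln T\ge T/2-1$. Hence for all large $k$, and for all $k$ in the case of BFGS,

$$\psi(B_+)\le\psi(B)-\tfrac12(1-\bar\phi)d+C\|e_k\|.$$

As before, $\{B_k\}$ is bounded and $d\to0$. Thus $q\to1$ and $T\to1$. It follows that $\|Bs-s\|^2=qT-2q+1\to0$, and so $\delta_k\to0$.

For (U5), $\{B_k\}$ is bounded by (A3), so $\{\Sigma_k\}$ is bounded by Lemma 2.2. In the present coordinates,

$$B_+-I=(I-ss^T)(B-I)(I-ss^T)+O(\|e_k\|).$$

Lemma 2.1(b) and summation again give $\delta_k\to0$.

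In both (U4) and (U5), $B_+-B$ is a continuous function of $(s,y,Bs,\phi)$ that vanishes when $Bs=y$. Its arguments are bounded and its denominators stay away from zero. Hence $B_{k+1}-B_k\to0$.

Finally, in all cases $\text{pred}_k(s_k)-\text{ared}_k(s_k)=\frac12s_k^T(y_k-B_ks_k)+o(\|s_k\|^2)$ for $k\in\mathcal A$. Together with (2.2), this gives $\rho_k\to1$. $\square$

## 3. Convergence of the New Method

We now assume that $\eta_3<\eta_4$. Lemma 2.3 says nothing about rejected steps, and the task is to show that they cease. We do this by showing that infinitely many rejected steps would produce infinitely many marginal ones.

First we show that an interval of marginal radii lies between a good radius and a larger rejected one. If $\eta_4=1$, or if a string of rejections is long, the random reductions have a definite chance of landing in this interval. What remains is a run with short strings of rejections that always jump over it. For exact steps we reduce such a run to a scalar recurrence, and show that this recurrence cannot withstand any noise.

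**Lemma 3.1** For each $K>0$ there is $\omega\in(0,1]$ with the following property. If $\|e_k\|\le r_0$, $\|B_k\|\le K$, $\Delta\le r_0$ and $\rho_k(\Delta)\ge\eta_1$, then $\rho_k(\Delta')\ge\eta_0$ for all $\Delta'\in[\Delta,(1+\omega)\Delta]$.

**Proof.** Let $s=s_k(\Delta)$ and $s'=s_k(\Delta')$. By (S2), $\|s'\|\le(1+\omega)\|s\|$. By (S3),

$$\|s'-s\|^2\le\|s'\|^2-\|s\|^2\le3\omega\|s\|^2.$$

The function $R=\text{pred}_k-\text{ared}_k$ satisfies $\|\nabla R(u)\|\le(L+K)\|u\|$ for $\|u\|\le2r_0$. By (2.2),

$$R(s')\le R(s)+2(L+K)\sqrt{3\omega}\,\|s\|^2\le\Big(1-\eta_1+\frac{2(L+K)\sqrt{3\omega}}{\alpha_K}\Big)\text{pred}_k(s).$$

Choose $\omega$ so that the factor in parentheses is at most $1-\eta_0$. The result follows since $\text{pred}_k(s)\le\text{pred}_k(s')$. $\square$

Let $\mathcal F_k$ be the $\sigma$-field generated by $\gamma_1,\dots,\gamma_{k-1}$. It determines $x_k$, $B_k$, $\Delta_k$ and $\rho_k$. Besides the conditional Borel–Cantelli lemma, we use two standard results (see Durrett [2010]).

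- *Lévy's zero–one law.* For any event $N$ determined by the sequence $\{\gamma_j\}$, $P(N\mid\mathcal F_k)$ converges almost surely to the indicator of $N$.
- *Blackwell's renewal theorem.* Let $S_j$ be the partial sums of independent, identically distributed, positive random variables with a density and finite mean $\bar m$. Then the expected number of $S_j$ in $[t-h,t)$ tends to $h/\bar m$ as $t\to\infty$.

**Lemma 3.2** With probability one, a regular run with infinitely many rejected steps satisfies $\Delta_k=O(\|e_k\|)$. If $\eta_4=1$, such runs have probability zero.

**Proof.** We first note that $\Delta_k\to0$ in almost every such run. Rejection at iteration $k$ is determined by $\mathcal F_k$. By the conditional Borel–Cantelli lemma, infinitely many rejections therefore have $\gamma_k\le(\eta_3+\eta_4)/2<1$. At accepted steps, $\Delta_{k+1}\le\max\{\Delta_k,\eta_2\|s_k\|\}$ and $s_k\to0$. Together these facts give $\Delta_k\to0$.

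Fix an integer $K$, take $\omega$ from Lemma 3.1, and put $h=\ln(1+\omega)$. Let $S_j=-\sum_{i\le j}\ln\gamma_i$, and let $p(t)$ be the probability that some $S_j$, $j\ge1$, lies in $[t-h,t)$. Given that this interval is hit, the expected number of hits is bounded independently of $t$. Blackwell's theorem thus gives

$$\liminf_{t\to\infty}p(t)>0.\tag{3.1}$$

If $\eta_4=1$, then $S_j$ has a positive density on $(0,j\ln(1/\eta_3))$. On any interval $[h,t_0]$, the function $P(t-h\le S_j<t)$ is then continuous and positive for a fixed large $j$. So in this case

$$\inf_{t\ge h}p(t)>0.\tag{3.2}$$

Let $G_k\in\mathcal F_k$ be the event that step $k$ is rejected, $\|e_k\|\le r_0$, $\Delta_k\le r_0$ and $\|B_k\|\le K$. On $G_k$ define

$$w_k=\max\{\Delta\le\Delta_k:\rho_k(\Delta)\ge\eta_1\},\qquad t_k=\ln(\Delta_k/w_k).$$

The maximum exists, since small radii are good and $\rho_k(\cdot)$ is continuous by (S2) and (S3). Lemma 3.1 shows that $t_k>h$.

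As long as steps are rejected, the path does not change, and the radii tried are $\Delta_k\gamma_k\cdots\gamma_{k+j}$. Suppose that one of these products lies in $(w_k,(1+\omega)w_k]$. By Lemma 3.1, a step is accepted at that radius or earlier. Its radius exceeds $w_k$, so it is marginal. Let $N_m$ be the event that no step with index at least $m$ is marginal. We have shown that

$$P(N_m\mid\mathcal F_k)\le1-p(t_k)\quad\text{on }G_k,\qquad k\ge m.$$

By Lévy's law, almost surely on $N_m$, we have $p(t_k)\to0$ along the indices for which $G_k$ occurs. This holds simultaneously for all integers $K$ and $m$.

Consider a regular run with infinitely many rejections, outside these null sets. By Lemma 2.3 it belongs to some $N_m$, and for some $K$ the event $G_k$ occurs at all late rejections. If $\eta_4=1$, this contradicts (3.2). In general, (3.1) shows that the $t_k$ are bounded.

We have $\|s_k(w_k)\|=w_k$, since otherwise (S2) and (S3) would give $s_k=s_k(w_k)$. By (2.2), $w_k\le2\|g_k\|/\mu$. Thus $\Delta_k=O(\|e_k\|)$ at rejections. For any other large $k$, let $j>k$ be the next rejection. Steps $k,\dots,j-1$ are good, so $\Delta_k\le\Delta_j=O(\|e_j\|)=O(\|e_k\|)$. $\square$

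The next lemma is deterministic. It shows that with exact steps, the remaining runs follow the scalar map

$$F(v,z,\gamma)=\begin{cases}(v-1)/\eta_2,&v>z,\\ v/\gamma,&v\le z,\end{cases}$$

and stay away from its discontinuity.

**Lemma 3.3** Consider a regular run with exact steps in which $\Delta_k=O(\|e_k\|)$. There are an eigenvalue $\nu$ of $H$ and a rational number $\xi$ such that

$$v_k=\|e_k\|/\Delta_k,\qquad z_k=1+b_k/\nu-\xi$$

satisfy

$$\begin{gathered}\sup_k\,(v_k+1/v_k+|z_k|)<\infty,\qquad\liminf_{k\to\infty}|v_k-z_k|>0,\\ z_{k+1}-z_k\to0,\qquad v_{k+1}-F(v_k,z_k,\gamma_k)\to0.\end{gathered}\tag{3.3}$$

**Proof.** By the hypothesis and Lemmas 2.2 and 2.3, the sequences $v_k$, $1/v_k$ and $b_k$ are bounded, and $b_{k+1}-b_k\to0$. Let $k\in\mathcal A$ be large, so that step $k$ is good, and let $\lambda_k$ be its multiplier in (1.2). By (2.3),

$$g_{k+1}=-\lambda_ks_k+o(\|s_k\|).$$

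Now $\|g_{k+1}\|\ge\mu v_{k+1}\Delta_{k+1}\ge c\|s_k\|$, so $\lambda_k$ is bounded away from zero. Hence $\|s_k\|=\Delta_k$. Since $\|g_{k+1}\|=O(\|e_k\|)=O(\Delta_k)$, the $\lambda_k$ lie in a compact interval $J\subset(0,\infty)$. Substituting $s_k=e_{k+1}-e_k$, we obtain

$$e_{k+1}=\lambda_k(H+\lambda_kI)^{-1}e_k+o(\|e_k\|)\qquad(k\in\mathcal A).\tag{3.4}$$

*The errors approach an eigenspace.* Let $u_k=e_k/\|e_k\|$, and let $Q$ be the Rayleigh quotient of $H$. For unit vectors $u$ define

$$d(u)=\min_{\lambda\in J}\,[Q(u)-Q((H+\lambda I)^{-1}u)].$$

The number $Q(u)$ is a weighted mean of eigenvalues. Applying $(H+\lambda I)^{-1}$ multiplies the weights by a strictly decreasing function of the eigenvalue. So $d$ is continuous and nonnegative, and vanishes only at eigenvectors. By (3.4),

$$Q(u_{k+1})\le Q(u_k)-d(u_k)+o(1)\qquad(k\in\mathcal A).$$

Take any closed interval of positive length that contains no eigenvalue. For large $k$, the sequence $Q(u_k)$ cannot jump upward over this interval, and it does not increase while inside it. Hence the interval is crossed upward only finitely often. It follows that $Q(u_k)$ has a limit $\nu$, and then that $d(u_k)\to0$. Thus $\nu$ is an eigenvalue and $Hu_k-\nu u_k\to0$.

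*Accepted steps.* Equation (3.4) now gives

$$s_k=-\frac{\nu}{\nu+\lambda_k}e_k+o(\|e_k\|).$$

Put $a_k=1+b_k/\nu$. Since $\|s_k\|=\Delta_k$, $\Delta_{k+1}=\eta_2\Delta_k$ and $\lambda_k\ge b_k$, we have

$$v_k=1+\lambda_k/\nu+o(1)\ge a_k-o(1),\qquad v_{k+1}=(v_k-1)/\eta_2+o(1)\tag{3.5}$$

for $k\in\mathcal A$. Moreover $s_k/\|s_k\|+u_k\to0$, so (2.3) gives $B_ku_k-\nu u_k\to0$. This last limit holds along all iterations, because a rejected iteration has the same $x_k$ and $B_k$ as the next accepted one.

*Rejected steps.* Fix $\zeta>0$. For $\lambda\ge b_k+\zeta$, the vector $s=-(B_k+\lambda I)^{-1}g_k$ is the exact step for the radius $\|s\|$, and

$$s+\frac{\nu}{\nu+\lambda}e_k=(B_k+\lambda I)^{-1}\Big[\nu e_k-g_k+\frac{\nu}{\nu+\lambda}(B_k-\nu I)e_k\Big].$$

The bracket is $o(\|e_k\|)$. The inverse has norm at most $1/(\lambda-b_k)$, and $(\nu+\lambda)/(\lambda-b_k)$ is bounded. So, uniformly in $\lambda\ge b_k+\zeta$,

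$$s=-\frac{\nu\|e_k\|}{\nu+\lambda}\,(u_k+o(1)).$$

Since $(B_k-H)u_k\to0$, it follows that $\text{pred}_k(s)-\text{ared}_k(s)=o(\|s\|^2)$. On the other hand,

$$\text{pred}_k(s)=\tfrac12s^T(B_k+\lambda I)s+\tfrac12\lambda\|s\|^2\ge\tfrac12\zeta\|s\|^2.$$

Thus for large $k$, every radius up to $(1+o(1))\|e_k\|/(a_k+\zeta/\nu)$ is good. By Lemma 3.1, a rejected radius exceeds this bound by a factor of at least $1+\omega$, where $\omega$ depends only on a bound for $\{B_k\}$. As $\zeta$ is arbitrary and $a_k\ge1$,

$$v_k\le\frac{a_k}{1+\omega}+o(1)\le a_k-\frac\omega{1+\omega}+o(1),\qquad v_{k+1}=v_k/\gamma_k\tag{3.6}$$

for $k\notin\mathcal A$. Now (3.5) and (3.6) give (3.3) for any rational $\xi\in(0,\omega/(1+\omega))$. $\square$

Behavior of the form (3.3) requires the accepted radii to add up to the distance to the solution. The following lemma shows that random factors do not allow this.

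**Lemma 3.4** Let $v_k$ and $z_k$ be any $\mathcal F_k$-measurable random variables with $v_k>0$. Then (3.3) has probability zero.

**Proof.** Fix a positive integer $N$, and consider the compact set

$$\mathcal K=\{(v,z):1/N\le v\le N,\ |z|\le N,\ |v-z|\ge1/N\}.$$

The map $F$ is continuous on $\mathcal K\times[\eta_3,\eta_4]$. Given $(v,z)\in\mathcal K$ and a constant $\gamma\in[\eta_3,\eta_4]$, define $V_0=v$ and $V_{j+1}=F(V_j,z,\gamma)$. We claim that $(V_j,z)$ leaves $\mathcal K$ for some $\gamma$.

Suppose not. By induction, each $V_j$ is a continuous function of $\gamma$ that never equals $z$. So the set $\mathcal J=\{j:V_j>z\}$ does not depend on $\gamma$. It is infinite, since otherwise $V_j$ would be unbounded for $\gamma<1$. Put $D_0=1$, and let $D_{j+1}=\eta_2D_j$ for $j\in\mathcal J$ and $D_{j+1}=\gamma D_j$ otherwise. Then

$$V_jD_j=v-\sum_{i\in\mathcal J,\ i<j}D_i.$$

The left side is positive, so the series converges and $D_j\to0$ along $\mathcal J$. As $V_j\le N$, we conclude that

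$$v=\sum_{j\in\mathcal J}D_j\qquad\text{for every }\gamma\in[\eta_3,\eta_4].$$

Each $D_j$ is a power of $\eta_2$ times a power of $\gamma$, with nonnegative exponents that do not depend on $\gamma$. Some exponent of $\gamma$ in the sum is positive, because the terms tend to zero. The right side is therefore strictly increasing in $\gamma$. This contradiction proves the claim.

For each $(v,z)\in\mathcal K$, choose such a $\gamma$, and let $T$ be the first time at which the orbit leaves $\mathcal K$. Call a sequence an $\epsilon$-orbit if it stays in $\mathcal K$ and satisfies

$$|z_{k+1}-z_k|\le\epsilon,\qquad|v_{k+1}-F(v_k,z_k,\gamma_k)|\le\epsilon.$$

Since $F$ is continuous and $\mathcal K$ is closed, there is $\epsilon>0$ with the following property. No $\epsilon$-orbit that starts within $\epsilon$ of $(v,z)$ can last $T$ steps if its $T$ factors are all within $\epsilon$ of $\gamma$. This condition on the factors has positive probability.

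Finitely many of these neighborhoods cover $\mathcal K$. Let $\bar\epsilon$ be the smallest of their values of $\epsilon$, and $\pi>0$ the smallest of their probabilities. Let $\Omega_m$ be the event that $\{(v_k,z_k)\}_{k\ge m}$ is an $\bar\epsilon$-orbit. The factors $\gamma_k,\gamma_{k+1},\dots$ are independent of $\mathcal F_k$, so $P(\Omega_m\mid\mathcal F_k)\le1-\pi$ for all $k\ge m$. By Lévy's law, $P(\Omega_m)=0$. Finally, (3.3) implies $\Omega_m$ for some $N$ and $m$. $\square$

We now come to the main result.

**Theorem 3.5** Suppose that (A1) holds, that Algorithm 1.1 uses one of (U1)–(U5), and that $\eta_3<\eta_4$. Suppose also that either

(a) the steps are exact, or

(b) the steps satisfy (S1)–(S3) and $\eta_4=1$.

Then with probability one, if the run satisfies (A2) and (A3), only finitely many steps are rejected, the trust region constraint is eventually inactive, and

$$\lim_{k\to\infty}\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}=0.$$

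**Proof.** In case (b), regular runs with infinitely many rejections have probability zero by Lemma 3.2.

In case (a), Lemmas 3.2 and 3.3 show that almost every such run satisfies (3.3) for one of countably many pairs $(\nu,\xi)$. For each fixed pair, $v_k$ and $z_k$ are $\mathcal F_k$-measurable; we set both equal to 1 once the algorithm has stopped. By Lemma 3.4, these runs again have probability zero.

In a regular run with finitely many rejections, all late steps are good by Lemma 2.3. The radius is then nondecreasing while $s_k\to0$, so eventually $\|s_k\|<\Delta_k$. By (S2), (2.2) and (2.3),

$$\|g_{k+1}\|\le\|g_k+B_ks_k\|+\delta_k\|s_k\|=o(\|g_k\|).$$

The limit follows from (2.1). $\square$

For strongly convex problems, no assumption on the run is needed.

**Corollary 3.6** Suppose that $\nabla^2f$ is Lipschitz and has its eigenvalues in $[\mu,L]$ on all of $R^n$, with $\mu>0$. Let Algorithm 1.1 use (U1), (U2) or BFGS, with $\eta_3<\eta_4$ and with (a) or (b) of Theorem 3.5. Then for every $x_1$, positive definite $B_1$ and $\Delta_1$, with probability one the algorithm either stops at the minimizer or converges to it q-superlinearly.

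**Proof.** For these updates, the argument that bounds $\{\Sigma_k\}$ in Lemmas 2.2 and 2.3 uses (A2) only to place the iterates where the Hessian bounds hold. These bounds are now global, so $\sum_{k\in\mathcal A}\|e_k\|<\infty$. Small radii are good, and products of successive factors tend to zero almost surely. Hence $\mathcal A$ is almost surely infinite unless the algorithm stops. Thus (A2) holds, and Theorem 3.5 applies. $\square$

## 4. Linear Convergence with a Fixed Reduction Factor

We now take $\eta_3=\eta_4=\gamma\in(0,1)$. In both examples $f(x)=\frac12x^THx$ on $R^3$, with $H$ positive definite, and $q_1,q_2,q_3$ are the coordinate vectors. The first example shows that the condition $\eta_3<\eta_4$ cannot be removed from Theorem 3.5(a), whatever the other parameters are.

**Theorem 4.1** Let $\eta_0,\eta_1,\eta_2,\gamma$ and $\tau$ be given, and let Algorithm 1.1 use exact steps and one of (U1)–(U3). There are positive definite $H$ and $B_1$, and $x_1$, $\Delta_1$ and $\theta\in(0,1)$, such that the run is regular and $x_{k+1}=\theta x_k$ at every accepted step after the first.

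**Proof.** Choose an integer $m\ge1$ with $\theta=\eta_2\gamma^m<1-\gamma$. For small $b>0$ and large $M$, both to be fixed below, let

$$B=\begin{pmatrix}1&0&0\\0&1&1+b\\0&1+b&1\end{pmatrix},\qquad H=B+Mq_3q_3^T.$$

The smallest eigenvalue of $B$ is $-b$, with eigenvector $w=(0,1,-1)^T/\sqrt2$. Consider the states

$$x_k=Xq_1,\qquad B_k=B,\qquad\Delta_k=(1-\theta)X\gamma^{-j},\qquad X>0,\quad j=0,1,2,\dots.\tag{4.1}$$

Suppose that $j=0$, and take $b$ so small that $(1-\theta)(1+b)<1$. The exact step is then $s_k=-\Delta_kq_1$. It has $\rho_k=1$ and $y_k=Bs_k$. The next state has the form (4.1), with $X$ replaced by $\theta X$ and with $j=m$.

Suppose that $j\ge1$. Then $\Delta_k>X$, and the exact step is $-Xq_1/(1+b)+tw$, where

$$t^2\ge\big[(1-\theta)^2/\gamma^2-1\big]X^2>0.$$

For large $M$, we have $f(x_k+s_k)\ge\frac12t^2(M/2-b)>f(x_k)$. The step is rejected, and $j$ decreases by one.

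It remains to reach a state (4.1) from a positive definite matrix. Let $s$ be a unit vector in the span of $q_1$ and $q_2$, and put $x_1=Xq_1-s$. Then $Hs=Bs$ and $g_1=Xq_1-Bs$. When $b=0$, the matrix $B$ is positive semidefinite, with null space spanned by $w$.

For PSB take $s=(4,3,0)^T/5$ and

$$B_1=B+XC_0,\qquad C_0=\tfrac45ss^T-q_1s^T-sq_1^T.$$

Since $w^TC_0w>0$, the matrix $B_1$ is positive definite for $b=0$ and small $X$, and it remains so for small $b$. As $C_0s=-q_1$, we have $B_1s=-g_1$. Let $\Delta_1=(1-\theta)X\gamma^{-j}$, with $j$ so large that $\Delta_1>1$. The first step is then $s$. Its ratio is $1-O(X)$, independently of $b$ and $M$, so for small $X$ it is good and $\Delta_2=\Delta_1$. The update gives $B_2-B=X(I-ss^T)C_0(I-ss^T)=0$.

For SR1 take $X=\eta_2/(1-\theta)$, $\Delta_1=1$ and $s=(-\cos\alpha,\sin\alpha,0)^T$, where $\tau<\cos\alpha<1$. Let $u=-Xq_1-\lambda s$, with $\lambda>0$ so small that $u^Ts\ge\tau\|u\|$, and put

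$$B_1=B+uu^T/u^Ts.$$

Since $u^Tw\ne0$, the matrix $B_1$ is positive definite for $b=0$, and hence for small $b$. As $(B_1+\lambda I)s=-g_1$, the first step is $s$. Its ratio exceeds 1, so $\Delta_2=\eta_2=(1-\theta)X$. Finally $y_1-B_1s=-u$, so (1.1) holds and $B_2=B$.

In both cases we choose $b$ after these data, and $M$ last. The second state has the form (4.1). $\square$

The matrix in this example becomes indefinite. The next example shows that with truncated conjugate gradient steps, positive definiteness gives no protection. The conjugate gradient iteration is continued until it reaches the boundary or the minimizer of the model.

**Theorem 4.2** Suppose that $1/(1+\eta_2)<\gamma<1/\eta_2$. Let Algorithm 1.1 use truncated conjugate gradient steps and any update that leaves $B_k$ unchanged when $B_ks_k=y_k$. There are positive definite $H$ and $B_1$, and $x_1\ne0$ and $\Delta_1$, such that every second step is rejected and

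$$B_k=B_1,\qquad x_{k+4}=(\eta_2\gamma)^2x_k\qquad\text{for all }k.$$

**Proof.** Put $\theta=\eta_2\gamma$. The hypothesis says that $\theta<1$ and $\eta_2<\theta/(1-\theta)$. For $d>1+\theta$, define positive numbers $a$, $t$ and $p$ in turn by

$$a^2(d-1)^2=\theta^2(d^2+a^2+1),\qquad ta^2(d-1)=\theta^2,\qquad pd=1/t+a^2+1,$$

and let

$$B=\begin{pmatrix}p&-a&1\\-a&1&0\\1&0&d\end{pmatrix},\qquad x=B^{-1}q_1,\qquad s=t\begin{pmatrix}-d\\-a\\1\end{pmatrix},\qquad s'=-ta(d-1)q_2.$$

The matrix $B$ is positive definite, because $p-a^2-1/d=(1-\theta^2)/(td)>0$. Direct multiplication gives

$$B(x+s)=-s',\qquad x+s+s'=\theta^2x,\qquad\|s'\|=\theta\|s\|.\tag{4.2}$$

The cosine of the angle between $s$ and $s'$ is $\theta/(d-1)$, which tends to 1 as $d$ decreases to $1+\theta$. By (4.2), in this limit $\|x\|/\|s\|\to1/(1-\theta)$ and $\|x+s\|/\|s\|\to\theta/(1-\theta)$. We can therefore fix $d$ so that

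$$\eta_2\|s\|<\|x+s\|,\qquad\eta_2\|s'\|<\theta^2\|x\|.\tag{4.3}$$

Let $H=B+M(Bq_3)(Bq_3)^T$. The matrices $H$ and $B$ agree on the plane $\mathcal P=\{z:q_3^TBz=0\}$, which contains $x$, $s$ and $s'$. From an iterate in $\mathcal P$, the model gradient at a trial point $z$ is $Bz$, and the model is minimized at $z=0$. We examine the two conjugate gradient paths that occur.

At $x$ the gradient is $q_1$, and the first leg ends at the step $-q_1/p$. The second leg lies on the line of steps $u$ in the span of $q_1$ and $(0,-a,1)^T$ that satisfy $q_1^TB(x+u)=0$. It ends at the minimizer of the model on that line. Parametrize the line by the third coordinate of $u$. The step $s$ lies on it with parameter $t>0$, and the derivative of the model there is $-ta^2(d-1)<0$. So $s$ is interior to the second leg.

Along this leg, $q_3^TB(x+u)$ is affine. It equals $-1/p$ at the start and vanishes at $s$. Along the third leg it shrinks linearly to zero. Hence every trial point strictly between $x+s$ and $0$ on this path lies outside $\mathcal P$.

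At $x+s$ the gradient is $-s'$, and the first leg ends at the step $s'$. The second direction $u$ has nonzero first component and zero third component, so $q_3^TBu\ne0$. Again, every trial point strictly between $x+s+s'$ and $0$ lies outside $\mathcal P$.

Now start from $x_1=x$, $B_1=B$ and $\Delta_1=\|s\|$.

1. The step $s$ is accepted with ratio 1, and $B$ is unchanged.
2. The radius is $\eta_2\|s\|>\|s'\|$. By (4.3) the trial point lies outside $\mathcal P$, so it is rejected if $M$ is large.
3. The radius is $\theta\|s\|=\|s'\|$. The step $s'$ is accepted with ratio 1, the iterate becomes $\theta^2x$, and $B$ is unchanged.
4. The radius is $\eta_2\|s'\|>\theta^2\|s\|$. By (4.3) the trial point again lies outside $\mathcal P$, and it is rejected if $M$ is large.

The two rejected points do not depend on $M$, so one value of $M$ serves for both. The state is now $(\theta^2x_1,B,\theta^2\Delta_1)$, and the cycle repeats by homogeneity. $\square$

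## 5. Discussion

The examples confirm the concern of Khalfan, Byrd, and Schnabel [1998]. A method that ignores rejected points can repeat the same bad step forever, even on a convex quadratic. Theorem 3.5 shows, however, that the remedy need not be an update. Between a rejected step and a good one, the path contains acceptable steps that expose an error in the model. The failure arises because a fixed reduction factor can miss these steps every time.

Since only finitely many steps are rejected, a run covered by Theorem 3.5 eventually coincides with a run of the method that updates at every trial point. Asymptotic results for that method therefore carry over, under their own hypotheses. Moreover, the proof of Theorem 3.5 uses the update only through the conclusions of Lemma 2.3, so it applies to any other update that has them. We have not constructed the scale-invariant scalar update sought in the 1998 paper. We have shown that superlinear convergence without extra gradients, which was its purpose, can be obtained without one.

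Randomization is not the only remedy. Suppose that the $j$th rejection uses the factor $j/(j+1)$. These factors have product zero, and they eventually become too close to 1 to jump over the interval of Lemma 3.1. The proof of Theorem 3.5(b) then applies with no probabilistic argument. Such a rule may spend many function values on small reductions. The interest of Theorem 3.5(a) is that the factors can stay arbitrarily close to a customary value such as $1/4$. Random step lengths were used by Raydan and Svaiter [2002] to break the zigzagging of steepest descent. Martingale arguments for trust region methods with random models appear in Bandeira, Scheinberg, and Vicente [2014].

Several questions remain. Our results are asymptotic, and give no useful bound on the number of rejections when the interval $[\eta_3,\eta_4]$ is short. We do not know whether an arbitrarily short interval suffices for truncated conjugate gradient steps. Finally, the examples of Section 4 use special initial data. The instability found in Lemma 3.4 suggests that, with exact steps, even a fixed factor may give superlinear convergence from almost all initial data. We have not proved this.
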